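\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\def \EE {\mathbb{E}}
\def \PP {\mathbb{P}}
\def \RR {\mathbb{R}}
\def \e  {\epsilon}
\def \bB {\mathbf{B}}
\def \F  {\mathcal{F}}
\def \N  {\mathcal{N}}
\def \hth {\hat{\theta}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Asymptotic Accuracy of Jackknife and Bootstrap Variance Estimators for Rank Estimators and U-Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limit law of the jackknife variance estimator, and of a general class of exchangeably weighted variance estimators, for statistics that solve discontinuous estimating equations of U-statistic type. These include the Hodges--Lehmann estimator, rank regression and the Gehan estimator. The variance estimators are all root-$n$ consistent. When the second-order part of the equation has jumps, they are efficient if and only if the expected total squared change in the observation weights tends to infinity. Thus the bootstrap is efficient, while the delete-$k$ jackknife is efficient exactly when $k\to\infty$. For the Hodges--Lehmann estimator at the normal distribution, the ordinary jackknife has efficiency $34\%$. A modification that uses the same number of refits is fully efficient.
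\end{abstract}

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are independent observations with common law $p$, and write $\e_n$ for their empirical measure. A parameter in $\RR^d$ is estimated by $T(\e_n)$, which has influence function $\phi$ and asymptotic covariance $\Sigma=\EE\,\phi\phi^T$ (written $\sigma^2$ when $d=1$). Resampling methods estimate $\Sigma$ from the response of $T$ to changes in the weights of the observations. Let $(w_1,\ldots,w_n)$ be an exchangeable random probability vector, independent of the data, and set
\begin{equation}
\label{v}
 q=\sum_{i=1}^n w_i\delta_{X_i},\qquad
 t_n^2=\EE\sum_{i=1}^n(nw_i-1)^2,\qquad
 v=\frac{n^2}{t_n^2}\Cov_*\big(T(q)-T(\e_n)\big).
\end{equation}
A star indicates an average over the weights with the data held fixed. We call $t_n$ the {\it step}. There are three main examples.
\begin{itemize}
\item Deleting $k$ observations at random gives $t_n^2=kn/(n-k)$, and $v$ is the {\it delete-$k$ jackknife} [SW89]. For $k=1$ it is the ordinary jackknife estimator $v_{jack}$.
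\item Multinomial weights give $t_n^2=n-1$, and $v$ is the bootstrap estimator $v_{boot}$, up to a factor $n/(n-1)$.
\item Giving one randomly chosen observation $1+k$ times the weight of each of the others gives $t_n\sim k$ when $k=o(n)$. We call this the {\it add-$k$ jackknife}. Its limit as $k\to0$ is the infinitesimal jackknife, up to the same factor.
\end{itemize}

For smooth $T$ the classical methods agree at order $n^{-1/2}$. Beran [Ber84] showed that $v_{jack}$ and $v_{boot}$ are equivalent and asymptotically minimax for locally quadratic functionals. Gottlieb [Got01] found the limit law of $v_{jack}$ for smooth functions of the mean and smooth trimmed L-statistics. He showed that its variance is not the $\Var\phi^2$ proposed in [ST95], because the second derivative of $T$ contributes another term. He also conjectured that the jackknife and the infinitesimal jackknife are equivalent for all sufficiently regular $T$, and later proved this under a uniform H\"older-type expansion [Got03]. General weights are treated in [CB05] for smooth estimating equations. At the other extreme is the sample median, for which $v_{jack}$ is inconsistent [Efr82].

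The standard rank-based estimators fall between these cases. They solve equations that are step functions of the parameter, so the smooth theory does not apply. Nevertheless $v_{jack}$ is consistent for R-estimators of location [SS89], and resampling approximates the distributions of U-quantiles [HH94] and of rank estimators for censored regression [JLWY03]. We know of no limit law for $v_{jack}$ in any of these problems.

We show that they form a third regime, in which
\[
 n^{1/2}(v-\Sigma)\ \longrightarrow\ G+t^{-1/2}W,\qquad t=\lim t_n\in(0,\infty].
\]
Here $G$ is the efficient Gaussian limit, and it consists of the two terms found in [Got01]. The matrix $W$ is Gaussian and independent of $G$. It vanishes exactly when a certain measure of the jumps in the estimating equation vanishes. For the Hodges--Lehmann estimator and a symmetric density $f$, the result reads
\begin{equation}
\label{HL}
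 n^{1/2}\Big(\frac{v_{boot}}{\sigma^2}-1\Big)\to\N(0,V_f),\qquad
 n^{1/2}\Big(\frac{v_{jack}}{\sigma^2}-1\Big)\to\N\Big(0,V_f+\frac{24}{5}\Big),
\end{equation}
where $V_f=16\{\int f^3/(\int f^2)^2-1\}$. So the jackknife and the bootstrap are not equivalent, although the statistic has a second-order stochastic expansion. Shrinking the step toward the infinitesimal jackknife increases the error. Enlarging it removes the extra term: the add-$k$ jackknife with $k=n^{1/3}$, say, is efficient and needs only $n$ refits.

The origin of $W$ is easy to describe for the Hodges--Lehmann estimator, the median of the pairwise averages. A deletion moves this median across a number of averages of order $n$. The randomness of their spacings gives each pseudovalue an error of order $n^{-1/2}$. All the pseudovalues use the same stretch of spacings, so these errors do not average out.

Terms of this kind are degenerate U-statistics with concentrated kernels. They occur in kernel estimation with very small bandwidths [CCJ14] and in numerical differentiation [HMN15], and their asymptotic normality at a fixed location is classical [Hal84, JJ86]. Rank statistics were expanded on the scale $n^{-1/2}$ in [Jur73], and U-quantiles were expanded to second order in [Arc96]. The difficulty here is that the noise decorrelates over distances of order $1/n$ and is evaluated at $T(\e_n)$. That point depends on the same data and ranges over distances of order $n^{-1/2}$, so it cannot be replaced by the true parameter.

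Section~\ref{setting} states the theorem. Section~\ref{expansion} isolates the noise, and Section~\ref{noise} finds its law at the random point $T(\e_n)$. Sections~\ref{quantiles} and \ref{ranks} treat the examples. Throughout, $d$ is fixed, the estimating function is bounded, and the covariance in (\ref{v}) is computed exactly, without Monte Carlo error.

\section{Estimating equations and resampling plans}
\label{setting}

For a kernel $g$ of $j$ variables, $g(\mu_1,\ldots,\mu_j)$ denotes its integral against $\mu_1\times\cdots\times\mu_j$, and $\mu^i$ stands for $i$ arguments equal to $\mu$. A kernel is {\it degenerate} if it vanishes whenever one argument is $p$. We write $\sym K=K+K^T$. The letters $c,C$ denote positive constants that may change from line to line.

An event has {\it overwhelming probability} if its complement has probability $O(n^{-K})$ for every $K$. We write $\xi\prec b$, or $\xi=O_\prec(b)$, if $|\xi|\le n^\gamma b$ with overwhelming probability for every $\gamma>0$. Probability refers to the data and the weights jointly. Such a bound passes to the maximum of polynomially many variables that satisfy it uniformly.

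\begin{definition}
A symmetric kernel $g$ of $j\ge2$ variables is {\bf $\eta$-small} if $|g|\le C$ and
\[
 \sup_x\EE|g(x,X_2,\ldots,X_j)|\le C\eta,\qquad
 \EE|g(X_2,X_2,X_3,\ldots,X_j)|\le C\eta .
\]
\end{definition}

Let $\Theta\subset\RR^d$ be a closed ball with center $\theta_0$ and diameter at most $1$. For $\theta\in\Theta$ let $h_\theta$ be a symmetric $\RR^d$-valued kernel of $m\ge2$ variables, jointly measurable and uniformly bounded. The functional $T(q)$ will be an approximate zero of
\[
 \Psi(q,\theta)=h_\theta(q^m).
\]
The first three terms in the expansion of $\Psi(\cdot,\theta)$ about $p$ are given by $\Psi(\theta)=\Psi(p,\theta)$ and
\[
 \psi_\theta(x)=m\,h_\theta(\delta_x-p,p^{m-1}),\qquad
 \omega_\theta(x,y)=\binom m2 h_\theta(\delta_x-p,\delta_y-p,p^{m-2}).
\]
We omit the subscript when $\theta=\theta_0$. Put $[a,b]=\frac12(|a|+|b|-|a-b|)$, the covariance of two-sided Brownian motion. We make the following assumptions, for some $\kappa\in(0,1]$.

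\begin{enumerate}
\item[(A)] The oscillation of $\theta\mapsto h_\theta$ over any subset of $\Theta$ of diameter $\eta$ is bounded by an $\eta$-small kernel.
\item[(B)] The only zero of $\Psi$ in $\Theta$ is $\theta_0$. The second derivative of $\Psi$ and the first derivative $\dot\psi_\theta(x)$ of $\psi_\theta(x)$ are bounded and H\"older continuous of order $\kappa$ in $\theta$, uniformly in $x$. The matrices $A=\Psi'(\theta_0)$ and $\Sigma=\EE\,\phi\phi^T$ are nonsingular, where $\phi=-A^{-1}\psi$.
\item[(C)] There is a finite measure $M$ on the unit sphere of $\RR^d$, with values in the nonnegative definite matrices, such that
\[
 2\,\EE(\omega_{\theta+u}-\omega_\theta)(\omega_{\theta+u'}-\omega_\theta)^T
 =\Gamma(u,u')+O\big((|u|+|u'|)(|\theta-\theta_0|+|u|+|u'|)^\kappa\big),
\]
where the kernels are evaluated at $(X_1,X_2)$ and $\Gamma(u,u')=\int[z\cdot u,\,z\cdot u']\,M(dz)$.
\end{enumerate}

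Condition (A) allows $h_\theta$ to jump, provided no single observation determines where. This excludes the median. In (C), $M(dz)$ records the frequency and squared size of the jumps of $\omega_\theta$ across surfaces with normal $z$. If $\omega_\theta$ is uniformly Lipschitz in $\theta$, then (C) holds with $M=0$.

\begin{definition}
Let $a_i=(nw_i-1)/t_n$. The weights form a {\bf resampling plan} if $c\le t_n\le Cn^{1/2}$, if every moment of $\sum a_i^2$ is bounded in $n$, and if $\max_iw_i\prec n^{-1/2-c}$.
\end{definition}

This covers the delete-$k$ jackknife for $1\le k\le(1-c)n$, the add-$k$ jackknife for $c\le k\le n^{1/2-c}$, the bootstrap and the Bayesian bootstrap. Our last assumption says that $T$ solves its equation about as well as the jumps permit.

\begin{enumerate}
\item[(D)] With overwhelming probability $T(\e_n)$ and $T(q)$ lie in $\Theta$. Moreover,
\[
 \Psi(\e_n,T(\e_n))\prec n^{-2},\qquad \Psi(q,T(q))\prec\max_iw_i^2 .
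\]
\end{enumerate}

To avoid moment assumptions, we replace $T(q)-T(\e_n)$ by $0$ in (\ref{v}) when its norm exceeds $1$. For the jackknife, and for any plan with polynomially many equally likely weight vectors, (D) shows that with overwhelming probability this changes nothing.

Write $\Psi''$ for the second derivative at $\theta_0$, and define
\begin{align}
 \phi_2(x,y)&=-A^{-1}\big\{2\omega(x,y)+\dot\psi(x)\phi(y)+\dot\psi(y)\phi(x)+\Psi''(\phi(x),\phi(y))\big\},\label{phi2}\\
 \chi(x)&=\phi(x)\phi(x)^T-\Sigma+\sym\int\phi_2(x,y)\phi(y)^Tp(dy).\label{chi}
\end{align}
The kernel $\phi_2$ is bounded, symmetric and degenerate, and $\chi$ is bounded and centered. Let $G$ be the Gaussian limit of $n^{1/2}\chi(\e_n)=n^{-1/2}\sum\chi(X_i)$. We call $v$ {\it efficient} if
\[
 v=\Sigma+\chi(\e_n)+o_p(n^{-1/2}).
\]
Proposition~\ref{gradient} below justifies the name.

Let $\lambda_n$ be the law of $\sum a_i\phi(X_i)$. It has mean zero, covariance $\Sigma$ and bounded moments of all orders. So $\{\lambda_n\}$ is tight, and each limit point has mean zero and covariance $\Sigma$. For the jackknife, $\lambda_n$ converges to the law of $-\phi(X_1)$. Finally, let $\bB:\RR^d\to\RR^d$ be a centered Gaussian field with covariance $\Gamma$.

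\begin{theorem}
\label{main}
Assume (A)--(D) for a resampling plan.
\begin{enumerate}
\item[(i)] If $t_n\to\infty$, then $v$ is efficient.
\item[(ii)] If $t_n\to t<\infty$ and $\lambda_n\to\lambda$ weakly, then
\[
 n^{1/2}\big(\chi(\e_n),\ v-\Sigma-\chi(\e_n)\big)\ \longrightarrow\ \big(G,\ t^{-1/2}W\big)
\]
in law, where $W=\sym\int A^{-1}\bB(y)\,y^T\lambda(dy)$ is independent of $G$.
\item[(iii)] $W=0$ almost surely if and only if $M=0$.
\end{enumerate}
Consequently $v-\Sigma=O_p(n^{-1/2})$ for every plan, and $v$ is efficient if and only if $M=0$ or $t_n\to\infty$.
\end{theorem}

\begin{proposition}
\label{gradient}
Assume (A) and (B). Let $p_\tau=(1+\tau g)p$ with $g$ bounded and centered. Suppose that for small $\tau$ the function $\Psi(p_\tau,\cdot)$ has a zero $\theta_\tau\in\Theta$ at which it is differentiable, and let $\Sigma_\tau$ be the corresponding asymptotic covariance. Then $\Sigma_\tau=\Sigma+\tau\int\chi g\,dp+o(\tau)$.
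\end{proposition}

\noindent{\bf Proof}: \quad By (A), the function $\Psi(p_\tau,\theta)-\Psi(\theta)-\tau\psi_\theta(gp)$ has supremum norm and Lipschitz constant $O(\tau^2)$. Hence $\theta_\tau=\theta_0+\tau\phi(gp)+O(\tau^2)$, and the derivative of $\Psi(p_\tau,\cdot)$ there is
\[
 A+\tau\{\Psi''(\phi(gp),\cdot)+\dot\psi(gp)\}+o(\tau).
\]
Also, uniformly in $x$,
\[
 m\,h_{\theta_\tau}(\delta_x-p_\tau,p_\tau^{m-1})
 =\psi(x)+\tau\{\dot\psi(x)\phi(gp)-\psi(gp)+2\omega(x,gp)\}+o(\tau).
\]
The influence function at $p_\tau$ is therefore $\phi(x)+\tau\{\phi_2(x,gp)-\phi(gp)\}+o(\tau)$. Its second moment under $p_\tau$ has the stated expansion. \hfill$\square$

\medskip
When the admissible $g$ include a dense subspace of the centered functions in $L^2(p)$, as they do in our examples, $\chi$ is thus the nonparametric efficient influence function for $\Sigma$. By the convolution theorem [vdV98, Theorem 25.20], the limit law of any regular estimator of $\Sigma$ is then that of $G$ plus an independent variable.

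\section{Expanding the pseudovalues}
\label{expansion}

In this section and the next we take $\theta_0=0$ and write
\[
 \hth=T(\e_n),\qquad \nu=\e_n-p,\qquad s=t_n/n,\qquad \mu=\sum a_i(\delta_{X_i}-p).
\]
Then $q=\e_n+s\mu$ and $c/n\le s\le Cn^{-1/2}$. For any $b\in\RR^n$ let $\mu_b=\sum b_i(\delta_{X_i}-p)$. The bounds in the following lemma are uniform in the kernels and the coefficients, so they may be applied conditionally on the weights.

\begin{lemma}
\label{moments}
Let $b,b',b^1,\ldots,b^j$ be nonrandom vectors of Euclidean norm at most $1$, and let $\eta\le1$.
\begin{enumerate}
\item[(a)] If $g$ is bounded, then $g(\mu_{b^1},\ldots,\mu_{b^j})\prec1$.
\item[(b)] If $g$ is $\eta$-small, then $g(\mu_{b'},\mu_b)\prec\eta^{1/6}+\|b\|_\infty^{1/6}$.
\item[(c)] If $g$ is $\eta$-small, then $g(\nu,\nu,\nu)\prec n^{-3/2}(\eta^{1/8}+n^{-1/12})$.
\item[(d)] Let $g$ be degenerate and $\eta$-small, let $L$ be a set of $l$ indices, and suppose $\eta\ge1/(nl)$. Then the sum of $g(X_i,X_j)$ over the pairs $i\ne j$ that meet $L$ is $O_\prec((nl\eta)^{1/2})$.
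\item[(e)] Let $g,g'$ be real, degenerate and $\eta$-small, with $\eta\ge n^{-2}$. Each joint moment of the pair
\[
 n^{-1}\eta^{-1/2}\sum_{i\ne j}\big(g(X_i,X_j),\,g'(X_i,X_j)\big)
\]
differs by $O(\eta^{1/2}+n^{-1}\eta^{-1/2})$ from that of a centered Gaussian pair with the same covariance.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof}: \quad We may take $g$ real and replace it by $g(\delta_{x_1}-p,\ldots,\delta_{x_j}-p)$. This kernel is degenerate, and it is still $\eta$-small if $g$ was. For (a)--(d) it suffices to bound the moment of each even order $e$.

Expand that moment into products of $e$ factors $g$, and group the arguments into blocks according to the observation they hold. A product with a block of size one has expectation zero. There are boundedly many block patterns. For one pattern, the absolute values of the coefficients sum to at most the product of the masses of its blocks. Here the {\it mass} of a block is the sum over $i$ of the absolute product of the $i$th coefficients of its arguments.

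By the Cauchy--Schwarz inequality, a block of size at least two has mass at most $1$. This proves (a).

For (b), call a block {\it large} if its size is at least three. A large block containing $r$ second arguments has mass at most $\|b\|_\infty^{r/3}$. If at least $e/2$ second arguments lie in large blocks, the pattern contributes $O(\|b\|_\infty^{e/6})$. Otherwise, at least $e/2$ factors have a second argument that recurs just once. Join each such factor to the other factor, if any, in which the argument recurs. A graph of outdegree at most one is $3$-colorable, so we can choose at least $e/6$ of these factors, none of whose second arguments occurs in another chosen factor. Bound the remaining factors by constants and integrate out those arguments. The result is $O(\eta^{e/6})$.

For (c), consider $n^{1/2}\nu$, whose coefficients are all $n^{-1/2}$. A large block of size $r$ has mass $n^{1-r/2}\le n^{-r/6}$. If at least $e/2$ arguments lie in large blocks, the pattern contributes $O(n^{-e/12})$. Otherwise, at least $e/2$ factors meet no large block. Each of them shares observations with at most three other factors, so at least $e/8$ of them are independent. The expectation is then $O(\eta^{e/8})$.

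For (d), view a product as a multigraph with observations as vertices and factors as edges. We may assume that all degrees are at least two. Consider a component with $e'$ edges and $r=r_1+r_2$ vertices, of which $r_1$ lie in $L$. Then $2\le r\le e'$ and $r_1\ge1$. Also $r_2\le e'/2$, since no edge joins two vertices outside $L$. Keeping a spanning tree and integrating out its leaves one at a time bounds the expectation of the component by $C\eta^{r-1}$. It is therefore enough to check that
\[
 l^{r_1}n^{r_2}\eta^{r-1}\le(nl\eta)^{e'/2}.
\]
At $\eta=1$ the left side is at most $l^{e'}(n/l)^{r_2}\le(nl)^{e'/2}$. At $\eta=1/(nl)$ it equals $l^{1-r_2}n^{1-r_1}\le l^{2-r}\le1$. The ratio of the two sides is monotone in $\eta$, so the inequality holds in between.

In (e), a component contributes, after normalization, at most
\[
 Cn^r\eta^{r-1}(n^2\eta)^{-e'/2}=C(n^2\eta)^{(r-e')/2}\eta^{r/2-1}.
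\]
This is $O(1)$ for a double edge and $O(\eta^{1/2}+n^{-1}\eta^{-1/2})$ for any other component. The graphs made of disjoint double edges give Wick's formula for Gaussian moments, up to $O(1/n)$. \hfill$\square$

\medskip
Now write
\[
 \Psi(\e_n,\theta)=\Psi(\theta)+\psi_\theta(\nu)+U(\theta)+R(\theta),\qquad
 U(\theta)=\frac1{n^2}\sum_{i\ne j}\omega_\theta(X_i,X_j),
\]
which defines $R$. For a nonrandom set $L$ of $l$ indices, let $U_L$ be the part of $U$ that comes from pairs meeting $L$. We set $\omega_\theta=0$ outside $\Theta$.

\begin{lemma}
\label{uniform}
Assume (A), and let $n^{-2}\le\eta\le1$. Simultaneously for all $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le\eta$,
\begin{gather}
 |\Psi(\e_n,\theta)-\Psi(\theta)|+|\Psi(q,\theta)-\Psi(\theta)|\prec n^{-1/2},\label{crude}\\
 U(\theta)-U(\theta')\prec n^{-1}\eta^{1/2},\qquad
 U_L(\theta)-U_L(\theta')\prec n^{-2}\{(nl\eta)^{1/2}+1\}.\label{Uinc}
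\end{gather}
If also $|\theta|,|\theta'|\le n^{-1/4}$, then
\begin{gather}
 R(\theta)-R(\theta')\prec\eta/n+n^{-3/2-c},\label{Rinc}\\
 \Psi(q,\theta)-\Psi(\e_n,\theta)=s\big\{\psi_\theta(\mu)+\omega(\mu,2\nu+s\mu)+O_\prec(n^{-1/2-c})\big\}.\label{tilt}
\end{gather}
\end{lemma}

\noindent{\bf Proof}: \quad For a bounded symmetric kernel $g$ of $m$ variables, let $g^{(j)}=\binom mj g(\cdot,\ldots,\cdot,p^{m-j})$. By Lemma~\ref{moments}(a),
\begin{align}
 g(\e_n^m)&=\sum_{j\le\min(3,m)}g^{(j)}(\nu^j)+O_\prec(n^{-2}),\label{vm1}\\
 g(q^m)-g(\e_n^m)&=s\big\{g^{(1)}(\mu)+g^{(2)}(\mu,2\nu+s\mu)+O_\prec(1/n)\big\}.\label{vm2}
\end{align}
Suppose $g$ is $\eta$-small. Then $g^{(0)}$ and $g^{(1)}$ are $O(\eta)$, and the other $g^{(j)}$ are $\eta$-small. Write $g^{(2)}(\nu,\nu)$ as a double sum of the degenerate part of $g^{(2)}$. Its off-diagonal part is controlled by Lemma~\ref{moments}(d). Its diagonal part is $O_\prec(\eta/n+n^{-2})$ by Bernstein's inequality.

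The measure $2\nu+s\mu$ has coefficients $1/n+w_i$, with Euclidean norm $O_\prec(n^{-1/2})$ and maximum $O_\prec(n^{-1/2-c})$. So if $g$ is $n^{-1/4}$-small, parts (b) and (c) of Lemma~\ref{moments} give
\[
 g^{(2)}(\mu,2\nu+s\mu)\prec n^{-1/2-c},\qquad g^{(3)}(\nu^3)\prec n^{-3/2-c}.
\]
Taking $g$ to be $h_\theta$, $h_\theta-h_{\theta'}$ and $h_\theta-h_0$ proves all the assertions for fixed $\theta,\theta'$. They therefore hold simultaneously on a net of mesh $n^{-2}$.

It remains to bound the variation within a cell of the net. Let $g\ge0$ be the $n^{-2}$-small kernel that (A) provides for the cell. The functions $\Psi(\theta)$, $\psi_\theta(\nu)$ and $s\psi_\theta(\mu)$ vary by $O(n^{-2})$. The functions $U$ and $U_L$ vary by at most
\[
 Cn^{-2}+n^{-2}\sum_{i\ne j}g^{(2)}(X_i,X_j)\prec n^{-2},
\]
since $g^{(2)}$ differs from its degenerate part by $O(n^{-2})$. Finally, $\Psi(\e_n,\cdot)$ and $\Psi(q,\cdot)$ vary by at most $g(\e_n^m)$ and $g(q^m)$. By (\ref{vm1}), (\ref{vm2}) and $s\ge c/n$, these are $O_\prec(n^{-3/2-c})$ and $O_\prec(sn^{-1/2-c})$. All of these variations are within the stated errors. \hfill$\square$

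\medskip
The {\it pseudovalue} of a weight vector is $Q=(T(q)-\hth)/s$, truncated as in Section~\ref{setting}, so that $v=\Cov_*Q$. Define
\[
 \xi=\phi(\mu),\qquad N(y)=s^{-1}A^{-1}\{U(\hth+sy)-U(\hth)\}.
\]

\begin{proposition}
\label{pseudo}
Under (A), (B) and (D),
\begin{align}
 \hth&=\phi(\nu)+\tfrac12\phi_2(\nu,\nu)+O_\prec(n^{-1-c}),\label{theta}\\
 Q&=\xi+\phi_2(\nu,\mu)+\tfrac s2\phi_2(\mu,\mu)-N(\xi)+O_\prec(n^{-1/2-c}).\label{Q}
\end{align}
Each term on the right of (\ref{Q}) after the first is $O_\prec(n^{-1/2})$.
\end{proposition}

\noindent{\bf Proof}: \quad By (B), $|\Psi(\theta)|\ge c|\theta|$ on $\Theta$. So (D) and (\ref{crude}) show that $\hth$ and $T(q)$ are $O_\prec(n^{-1/2})$. Uniformly over $\theta$ of this order,
\begin{equation}
\label{smooth}
 \dot\psi_\theta(\nu)-\dot\psi(\nu)\prec n^{-1/2-c},\qquad
 \dot\psi_\theta(\mu)-\dot\psi(\mu)\prec n^{-c}.
\end{equation}
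This follows from Lemma~\ref{moments}(a) on a net of mesh $n^{-3/\kappa}$ and the H\"older continuity in (B).

By (\ref{Uinc}), (\ref{Rinc}) and (\ref{vm1}), we have $U(\hth)+R(\hth)=\omega(\nu,\nu)+O_\prec(n^{-5/4})$. The equation for $\hth$ thus becomes
\[
 A\hth+\tfrac12\Psi''(\hth,\hth)+\psi(\nu)+\dot\psi(\nu)\hth+\omega(\nu,\nu)\prec n^{-1-c}.
\]
This gives first $\hth=\phi(\nu)+O_\prec(1/n)$, and then (\ref{theta}).

Since $\max w_i\le1/n+s\max|a_i|\prec s$, we have $\max w_i^2\prec sn^{-1/2-c}$. So by (D),
\[
 \big\{\Psi(q,T(q))-\Psi(\e_n,T(q))\big\}+\big\{\Psi(\e_n,T(q))-\Psi(\e_n,\hth)\big\}\prec sn^{-1/2-c}.
\]
The first bracket is $O_\prec(s)$ by (\ref{tilt}). The second is $s\{A+O_\prec(n^{-1/2})\}Q+O_\prec(1/n)$. Hence $Q\prec1$. Now divide by $s$ and use (\ref{Rinc}), (\ref{tilt}) and (\ref{smooth}):
\begin{multline*}
 AQ+\Psi''\big(\phi(\nu)+\tfrac s2Q,\,Q\big)+\dot\psi(\nu)Q+AN(Q)\\
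 +\psi(\mu)+\dot\psi(\mu)\{\phi(\nu)+sQ\}+\omega(\mu,2\nu+s\mu)\ \prec\ n^{-1/2-c}.
\end{multline*}
By (\ref{Uinc}), $N(Q)\prec(nt_n)^{-1/2}$. It follows that $Q=\xi+O_\prec(n^{-1/2})$, and then (\ref{Uinc}) gives $N(Q)-N(\xi)\prec n^{-3/4}$. We may therefore replace $Q$ by $\xi$ in every term but the first. In view of (\ref{phi2}), the result is (\ref{Q}). \hfill$\square$

\medskip
Put $\beta=\kappa/8$ and
\[
 W_n(\theta)=ns^{-1/2}\sym\int_{|y|\le n^\beta}A^{-1}\{U(\theta+sy)-U(\theta)\}\,y^T\lambda_n(dy).
\]
Because $\xi\prec1$, (\ref{Uinc}) shows that, uniformly for $|\theta|,|\theta'|\le n^{-1/4}$,
\begin{equation}
\label{Wbounds}
 W_n(\theta)\prec1,\qquad
 W_n(\theta)-W_n(\theta')\prec(n\eta)^{1/2}\quad\hbox{if }|\theta-\theta'|\le\eta\hbox{ and }\eta\ge n^{-2}.
\end{equation}

\begin{proposition}
\label{rep}
Under (A), (B) and (D),
\[
 v=\Sigma+\chi(\e_n)-(nt_n)^{-1/2}W_n(\hth)+o_p(n^{-1/2}).
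\]
\end{proposition}

\noindent{\bf Proof}: \quad Every term of (\ref{Q}) is bounded by a power of $n$, so its $O_\prec$ bound also holds for its conditional $L^2$ norm. Since $\EE_*\xi=0$,
\[
 v=\EE_*\xi\xi^T+\sym\EE_*\big\{\phi_2(\nu,\mu)+\tfrac s2\phi_2(\mu,\mu)-N(\xi)\big\}\xi^T+O_\prec(n^{-1/2-c}).
\]

Exchangeability and $\sum a_i=0$ give $\EE a_ia_j=(1_{i=j}-1/n)/(n-1)$. Thus $\EE_*f(\mu)g(\mu)^T$ is the sample covariance of the values $f(X_i)$ and $g(X_i)$. With Lemma~\ref{moments}(a), this yields
\[
 \EE_*\xi\xi^T+\sym\EE_*\phi_2(\nu,\mu)\xi^T=\Sigma+\chi(\e_n)+O_\prec(1/n).
\]

Let $m_3=\EE\sum a_i^3$. For the same reasons,
\[
 \EE a_1^3=\frac{m_3}n,\qquad \EE a_1^2a_2=\frac{-m_3}{n(n-1)},\qquad \EE a_1a_2a_3=\frac{2m_3}{n(n-1)(n-2)}.
\]
Hence $s\,\EE_*\phi_2(\mu,\mu)\xi^T=O(s|m_3|)$. This is negligible, because
\[
 s|m_3|\le\EE\Big(\max_i|w_i-1/n|\sum a_i^2\Big)=O(n^{-1/2-c}).
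\]

The remaining term is $\EE_*N(\xi)\xi^T=\int N(y)y^T\lambda_n^*(dy)$, where $\lambda_n^*$ is the conditional law of $\xi$ given the data. We must replace $\lambda_n^*$ by its mean $\lambda_n$. Let $f\in C^2(\RR^d)$. Changing $X_i$ changes $\EE_*f(\xi)$ by at most
\[
 C|\EE_*a_i\nabla f(\xi)|+C\|f\|_{C^2}/n .
\]
The covariance matrix of $(a_i)$ has norm $1/(n-1)$, so $\sum_i|\EE_*a_i\nabla f(\xi)|^2\le\|\nabla f\|_\infty^2/(n-1)$. The Efron--Stein inequality [ES81] bounds a variance by half the sum of the mean squared changes caused by redrawing one observation. Therefore
\begin{equation}
\label{ES}
 \EE\Big(\int f\,d(\lambda_n^*-\lambda_n)\Big)^2\le C\|f\|_{C^2}^2/n .
\end{equation}

Fix a small $\gamma>0$. Since $\xi\prec1$ and $N=O(n)$, the region $|y|>n^\gamma$ contributes negligibly under both measures. Take a smooth partition of unity made of translates of a bump of width $b=n^{-1/(4d+8)}$. Only $O(n^{\gamma d}b^{-d})$ bumps meet the ball $|y|\le n^\gamma$, and each has $C^2$ norm $O(b^{-2})$. On the support of each of them, (\ref{Uinc}) shows that $n^{1/2}N(y)y^T$ is $O_\prec(n^{2\gamma})$ and oscillates by $O_\prec(n^{2\gamma}b^{1/2})$. So (\ref{ES}) gives
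\[
 n^{1/2}\int N(y)y^T(\lambda_n^*-\lambda_n)(dy)
 =O_p\Big(n^{3\gamma}\big(b^{1/2}+n^{\gamma d}b^{-d-2}n^{-1/2}\big)\Big),
\]
which tends to zero if $\gamma$ is small enough. Finally, $\sym\int N(y)y^T\lambda_n(dy)$ equals $(nt_n)^{-1/2}W_n(\hth)$, apart from the negligible region $|y|>n^\beta$. \hfill$\square$

\section{The noise at the estimate}
\label{noise}

To find the law of $W_n(\hth)$, we set aside a small fraction of the data. These observations hardly affect the function $W_n$, but they move $\hth$ through many of its correlation lengths. Given the other observations, $W_n(\hth)$ is then nearly the value of a fixed, rapidly oscillating function at an independent point.

\begin{proposition}
\label{key}
Assume (A)--(D). If $t_n\le n^{1/4}$ and $\lambda_n\to\lambda$ weakly, then $(n^{1/2}\chi(\e_n),W_n(\hth))$ converges in law to $(G,W)$, with $G$ and $W$ independent.
\end{proposition}

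\noindent{\bf Proof}: \quad Fix a symmetric matrix $F$. Then $\tr FW_n(\theta)=n^{-1}s^{-1/2}\sum_{i\ne j}k_\theta(X_i,X_j)$, where
\[
 k_\theta=2\int_{|y|\le n^\beta}y^TFA^{-1}(\omega_{\theta+sy}-\omega_\theta)\,\lambda_n(dy).
\]
Let $\alpha=\beta/(10d)$, and let $D$ be the cube of side $n^{\alpha-1/2}$ centered at $0$. For $\theta\in D$ the kernel $k_\theta$ is degenerate, and it is $s$-small by (A).

Let $l$ be an even integer with $l\sim n^{1-\alpha}$, put $n'=n-l$, and let $\F$ be the $\sigma$-field generated by $X_1,\ldots,X_{n'}$. Define the $\F$-measurable function
\[
 V(\theta)=\frac1{n's^{1/2}}\sum_{i,j\le n',\ i\ne j}k_\theta(X_i,X_j).
\]

\medskip
\noindent{\it Separating the point from the function.} \
Apply (\ref{Uinc}) with $L=\{n'+1,\ldots,n\}$. Together with (\ref{Wbounds}), it shows that $\sup_D|\tr FW_n-V|\prec n^{-\alpha/2}$.

The terms of $\phi_2(\nu,\nu)=n^{-2}\sum_{i,j}\phi_2(X_i,X_j)$ that involve $L$ sum to $O_\prec(n^{-1-\alpha/2})$. Off the diagonal this is Lemma~\ref{moments}(d) with $\eta=1$, and the diagonal contributes $O(l/n^2)$. So by (\ref{theta}) there is an $\F$-measurable vector $\zeta$ such that
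\[
 \tilde\theta=\zeta+\frac1n\sum_{i\in L}\phi(X_i)+n^{-1-\alpha}\Xi
\]
satisfies $\tilde\theta-\hth\prec n^{-1-c}$. Here $\Xi$ is an independent standard Gaussian vector, added for smoothing. With overwhelming probability $\tilde\theta\in D$. By (\ref{Wbounds}),
\begin{equation}
\label{split}
 \tr FW_n(\hth)=V(\tilde\theta)1_D(\tilde\theta)+o_p(1).
\end{equation}

\medskip
\noindent{\it Decorrelation.} \
Since $sn^\beta\le n^{-5/8}$, we can divide $D$ into congruent cubes whose side lies between $sn^\beta$ and $2sn^\beta$. Let $\theta$ and $\theta'=\theta+sb$ lie in one of them. Condition (C), with base point $\theta$, shows that the covariance of $V(\theta)$ and $V(\theta')$ is
\[
 \varrho(\theta,\theta')=4\iint y^TFA^{-1}\{\Gamma(y,b+y')-\Gamma(y,b)\}A^{-T}Fy'\,\lambda_n(dy)\lambda_n(dy')+O(n^{-\beta}).
\]
The integrals run over $|y|,|y'|\le n^\beta$, and the error is $O(n^\beta n^{-\kappa/4})=O(n^{-\beta})$.

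Taking $b=0$ gives $\Var V(\theta)=\tau_n^2+O(n^{-\beta})$, where $\tau_n$ does not depend on $\theta$. The moments of $\lambda_n$ are bounded, so $\tau_n^2\to\tau^2=\Var(\tr FW)$.

For real $u,u'$, the function $r\mapsto[u,r+u']-[u,r]$ is, up to sign, the length of the overlap of two intervals of lengths $|u|$ and $|u'|$, one shifted by $r$. Its absolute integral is $|uu'|$. Hence the average of $|\Gamma(y,b+y')-\Gamma(y,b)|$, as $b$ ranges over a cube of side at least $n^\beta$, is $O(n^{-\beta}|y||y'|)$. It follows that the average of $|\varrho(\theta,\theta')|$ over each small cube is $O(n^{-\beta})$.

Fix $j\ge1$, let $m_{nj}$ be the $j$th moment of $\N(0,\tau_n^2)$, and set
\[
 \Phi(\theta)=\{V(\theta)^j-m_{nj}\}1_D(\theta).
\]
By Lemma~\ref{moments}(e), $\EE\,\Phi(\theta)\Phi(\theta')=O(|\varrho(\theta,\theta')|+n^{-\beta})$ within a small cube. The integral of $\Phi(\theta)e^{-iu\cdot\theta}$ over that cube therefore has $L^2$ norm at most $Cn^{-\beta/2}$ times its volume. Adding over the cubes bounds the Fourier transform of $\Phi$:
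\begin{equation}
\label{fourier}
 \sup_u\EE|\hat\Phi(u)|\le Cn^{d(\alpha-1/2)-\beta/2}.
\end{equation}

\medskip
\noindent{\it Averaging over the observations set aside.} \
By Fourier inversion,
\[
 \big|\EE(\Phi(\tilde\theta)\mid\F)\big|\le\int|\hat\Phi(u)|\,J(u)\,du,\qquad
 J(u)=\big|\EE e^{iu\cdot\phi(X_1)/n}\big|^l\exp\big(-\tfrac12n^{-2-2\alpha}|u|^2\big).
\]
The vector $\zeta$ has dropped out of this bound, so its dependence on $\Phi$ does no harm. Let $S$ be a sum of $l/2$ independent copies of $\phi(X_1)-\phi(X_2)$. Then
\[
 \int J(u)\,du=(2\pi)^{d/2}n^{d(1+\alpha)}\,\EE\exp\big(-\tfrac12n^{2\alpha}|S|^2\big).
\]
A sum of $r$ iid vectors whose law is not carried by a hyperplane gives probability $O(r^{-d/2})$ to each unit ball, uniformly in its center [Ess68]. Since $\Sigma$ is nonsingular, this applies to $S$, and so $\int J\le Cn^{d(1+\alpha)}l^{-d/2}$. Combining this with (\ref{fourier}), we obtain
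\[
 \EE\big|\EE(\Phi(\tilde\theta)\mid\F)\big|\le Cn^{5\alpha d/2-\beta/2}=Cn^{-\beta/4}.
\]

Thus every conditional moment of $V(\tilde\theta)1_D(\tilde\theta)$ given $\F$ converges in probability to the corresponding moment of $\N(0,\tau^2)$. Apply the method of moments along almost surely convergent subsequences. With (\ref{split}), this gives
\[
 \EE\big(e^{i\tr FW_n(\hth)}\mid\F\big)\longrightarrow e^{-\tau^2/2}\quad\hbox{in probability}.
\]
Since $l/n\to0$, the matrix $n^{1/2}\chi(\e_n)$ differs by $o_p(1)$ from an $\F$-measurable one. The joint characteristic function therefore converges to the product of those of $G$ and $W$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{main}}: \quad All the preceding results hold along subsequences. Part (ii) follows from Propositions~\ref{rep} and \ref{key}, because $W$ and $-W$ have the same law.

For (i) we need $t_n^{-1/2}W_n(\hth)\to0$ in probability. Along the indices with $t_n>n^{1/4}$ this follows from (\ref{Wbounds}). Along the others, $W_n(\hth)$ is tight by Proposition~\ref{key} and the tightness of $\{\lambda_n\}$.

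For (iii), note that $[a,b]=\int I_a(r)I_b(r)\,dr$ with $I_a(r)=1_{r<a}-1_{r<0}$. Put $g_z(r)=\int_{z\cdot y>r}y\,\lambda(dy)$. As $\lambda$ is centered,
\begin{equation}
\label{varW}
 \Var(\tr FW)=4\int_\RR\int g_z(r)^TFA^{-1}M(dz)A^{-T}Fg_z(r)\,dr .
\end{equation}
Sum over an orthonormal basis of the symmetric matrices $F$, using $\sum_FFgg^TF=\frac12(|g|^2I+gg^T)$. This gives
\[
 \EE\tr W^2\ge2\int\Big(\int_\RR|g_z(r)|^2dr\Big)\tr\big(A^{-1}M(dz)A^{-T}\big).
\]
The inner integral is positive for every $z$, because $z\cdot y$ has mean zero and positive variance under $\lambda$. So $M\ne0$ implies that $W$ does not vanish. The converse is immediate.

The final assertions follow by passing to subsequences along which $t_n$ and $\lambda_n$ converge. \hfill$\square$

\section{U-quantiles}
\label{quantiles}

Let $p$ have a density $f$ on $\RR$ that is H\"older continuous and of bounded variation. Let $K$ be the mean of $m\ge2$ variables, or let $K(x_1,x_2)=|x_1-x_2|$ and $m=2$. For $0<u_0<1$ put
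\[
 h_\theta=1_{K\le\theta}-u_0,\qquad T(q)=\min\{\theta:h_\theta(q^m)\ge0\}.
\]
The Hodges--Lehmann estimator is the median of the means of two observations. The lower quartile of the distances is a version of the scale estimator $Q_n$. Here $A$ is the density of $K(X_1,\ldots,X_m)$ at $\theta_0=T(p)$. As the weights vary, $T(q)$ takes only finitely many values, so the infinitesimal jackknife is zero whenever it exists.

\begin{proposition}
\label{Uq}
If $A>0$ and $\sigma^2>0$, then (A)--(D) hold for every resampling plan. If $m\ge3$, then $M=0$. If $m=2$, then $\Gamma(u,u')=2A[u,u']$ and
\begin{equation}
\label{varWq}
 \Var W=\frac8A\int_\RR\Big(\int_{y>r}y\,\lambda(dy)\Big)^2dr .
\end{equation}
\end{proposition}

\noindent{\bf Proof}: \quad Take $\Theta$ small, and away from $0$ if $K$ is the distance. On $\Theta$, the variable $K(x,X_2,\ldots,X_m)$ has a bounded H\"older continuous density, uniformly in $x$. The variable $K(X_2,X_2,\ldots,X_m)$ has a bounded density or is identically zero. Up to scaling, $\Psi'$ is a convolution of $m$ copies of $f$ or its reflection, and $(f*f)'=f*df$ is H\"older continuous. These facts give (A) and (B).

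If $m\ge3$, then $\omega_\theta$ is uniformly Lipschitz in $\theta$, since at least one variable has been integrated out. If $m=2$, then $\omega_{\theta+u}-\omega_\theta=h_{\theta+u}-h_\theta+O(|u|)$. The product $(h_{\theta+u}-h_\theta)(h_{\theta+u'}-h_\theta)$ is the indicator that $K$ lies in an interval of length $[u,u']$ next to $\theta$. This gives (C), and (\ref{varWq}) is then a case of (\ref{varW}).

By monotonicity and (\ref{crude}), $T(q)\in\Theta$ with overwhelming probability. Almost surely each jump of $\Psi(q,\cdot)$ in $\Theta$ comes from a single multiset of observations, so $|\Psi(q,T(q))|\le m!\max w_i^m$. The same holds for $\e_n$, which proves (D). \hfill$\square$

\medskip
For the median of the means of $m$ observations, the jackknife is therefore inconsistent when $m=1$, root-$n$ consistent but inefficient when $m=2$, and efficient when $m\ge3$.

We now derive (\ref{HL}). Let $f$ be symmetric about $0$, with cdf $P$. For the Hodges--Lehmann estimator,
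\[
 A=2\int f^2,\qquad \phi=\frac{2P-1}A,\qquad \sigma^2=\frac1{3A^2},\qquad \dot\psi=4f-2A,\qquad \Psi''=0,
\]
and $\omega(x,y)=1_{x+y\le0}+P(x)+P(y)-\frac32$. Integration gives
\[
 \int\omega(x,y)\phi(y)\,p(dy)=\frac1A\Big\{\frac16-P(x)(1-P(x))\Big\}=\frac A4\{\phi(x)^2-\sigma^2\},
\]
while $\int\dot\psi\,\phi\,dp=0$ by parity. Substitution in (\ref{chi}) leaves $\chi=-4\sigma^2(f/\!\int f^2-1)$, whose variance is $\sigma^4V_f$.

For the jackknife, $t=1$ and $\lambda$ is uniform on $(-1/A,1/A)$. The inner integral in (\ref{varWq}) is $A(A^{-2}-r^2)/4$ on that interval and zero outside it. Hence
\[
 \Var W=\frac8{15A^4}=\frac{24}5\sigma^4,
\]
whatever the symmetric density. The resulting efficiencies $V_f/(V_f+24/5)$ are as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & normal & logistic & Laplace & Cauchy\\ \hline
$V_f$ & $32/\sqrt3-16$ & $16/5$ & $16/3$ & $8$\\
efficiency of $v_{jack}$ & $0.340$ & $0.400$ & $0.526$ & $0.625$
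\end{tabular}
\end{center}
For smoothed versions of the uniform density the efficiency is arbitrarily close to zero.

It is customary to use only the pairs $i<j$ or $i\le j$. This does not change the limit law of $v_{jack}$. The convention adds $\mp n^{-2}\sum h_\theta(X_i,X_i)$ to the estimating function. That term obeys the bound (\ref{Rinc}), changes by $O(n^{-2})$ under a deletion, and equals a constant multiple of $1/n$ plus $O_\prec(n^{-3/2})$ at $\theta_0$. Its only effect on the proof is a nonrandom shift in (\ref{theta}), which is absorbed into $\zeta$.

\section{Rank regression}
\label{ranks}

Let $X=(Y,Z)$ with $Z\in\RR^d$ bounded. Suppose that the conditional density $f(y|z)$ of $Y$ and its first two derivatives in $y$ are bounded. We do not assume that a linear model is correct. For $x=(y,z)$ let $e_\theta(x)=y-\theta\cdot z$, and let $H_\theta(x,x')$ be $1$, $\frac12$ or $0$ according as $e_\theta(x)-e_\theta(x')$ is positive, zero or negative.

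Let $\ell$ be a nondecreasing $C^4$ function on the closed unit interval, with integral zero. {\it Jaeckel's estimator} [Jae72] minimizes the L-functional $\int_0^1P_{q,\theta}^{-1}(u)\ell(u)\,du$, where $P_{q,\theta}$ is the cdf of $e_\theta$ under $q$. Linear $\ell$ gives Wilcoxon regression. The associated estimating function is
\[
 \Lambda(q,\theta)=-\int z\,\ell\big(H_\theta(x,q)\big)\,q(dx).
\]

For censored data, $X$ also contains the indicator $\Delta$ that $Y$ is uncensored. We then impose the smoothness condition on the two conditional subdensities $f_b(y|z)$ of $Y$ on $\{\Delta=b\}$. The {\it Gehan estimator} (see [JLWY03]) minimizes $\iint\Delta\,(e_\theta(x')-e_\theta(x))^+q(dx)q(dx')$, and its estimating function is
\[
 \Lambda(q,\theta)=\iint\Delta\,(z-z')H_\theta(x',x)\,q(dx)q(dx').
\]
In both cases $T(q)$ may be any measurable choice of minimizer.

\begin{proposition}
\label{rank}
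For either estimator, suppose that $\Lambda(p,\cdot)$ has a zero $\theta_0$ at which $A$ and $\Sigma$ are nonsingular. Then (A)--(D) hold for every resampling plan, and $M\ne0$. Thus $v_{jack}$ is root-$n$ consistent and asymptotically normal, and a plan is efficient if and only if $t_n\to\infty$.
\end{proposition}

\noindent{\bf Proof}: \quad Subtracting $\theta_0\cdot Z$ from $Y$, we may assume $\theta_0=0$. We begin with Jaeckel's estimator.

The function $P_\theta(x)=H_\theta(x,p)$ has three bounded derivatives in $\theta$. Let $h_\theta$ be the symmetrization of the kernel of four variables
\[
 -z_1\sum_{j=0}^3\frac{\ell^{(j)}(P_\theta(x_1))}{j!}\prod_{i=2}^{j+1}\{H_\theta(x_1,x_i)-P_\theta(x_1)\}.
\]
Then $\Psi(q,\theta)$ is obtained from $\Lambda(q,\theta)$ by expanding $\ell$ to third order, and $\Psi(\theta)=\Lambda(p,\theta)$. Half-spaces form a Vapnik--Chervonenkis class and $\sum w_i^2\prec1/n$, so $\sup_{x,\theta}|H_\theta(x,q-p)|\prec n^{-1/2}$. Consequently
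\begin{equation}
\label{taylor}
 \sup_\theta|\Lambda(q,\theta)-\Psi(q,\theta)|\prec n^{-2}.
\end{equation}

Over a set of diameter $\eta$ containing $\theta$, the oscillation of $h$ is at most $C\eta$ plus a constant times the number of pairs with $x_i\ne x_j$ and $|e_\theta(x_i)-e_\theta(x_j)|\le C\eta$. As $f$ is bounded, (A) follows.

Up to centering,
\[
 \psi_\theta(x)=-z\,\ell(P_\theta(x))-\EE\,Z\int_{y+\theta\cdot(Z-z)}^\infty\ell'(P_\theta(u,Z))f(u|Z)\,du .
\]
This has two bounded derivatives in $\theta$, and $\Psi$ has three. So (B) holds with $\kappa=1$ if $\Theta$ is small. Let $X'$ be an independent copy of $X$ and put $Z^\circ=Z-Z'$. Differentiating $\Psi$ and symmetrizing in $Z,Z'$ gives
\begin{equation}
\label{Arank}
 A=\tfrac12\EE\big\{\ell'(P_0(X))\,f(Y|Z')\,Z^\circ Z^{\circ T}\big\}.
\end{equation}
In particular $A$ is positive definite.

Apart from terms that are uniformly Lipschitz in $\theta$, the kernel $\omega_\theta(x,x')$ is the symmetrization of $-z\,\ell'(P_\theta(x))H_\theta(x,x')$. If $H_{\theta+u}(x,x')\ne H_\theta(x,x')$, then $P_\theta(x')=P_\theta(x)+O(|u|)$. Therefore
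\[
 (\omega_{\theta+u}-\omega_\theta)(x,x')=-\tfrac12(z-z')\,\ell'(P_\theta(x))\,(H_{\theta+u}-H_\theta)(x,x')+O(|u|).
\]
Multiply two such increments and integrate over $Y'$. This gives (C) with
\begin{equation}
\label{Grank}
 \Gamma(u,u')=\tfrac12\EE\big\{\ell'(P_0(X))^2f(Y|Z')\,[Z^\circ\cdot u,\,Z^\circ\cdot u']\,Z^\circ Z^{\circ T}\big\},
\end{equation}
which has the required form because $[\cdot,\cdot]$ is homogeneous. Comparing (\ref{Arank}) with (\ref{Grank}) shows that $M=0$ would force $A=0$.

We turn to (D). Almost surely, at no $\theta$ are more than $2d$ observations involved in tied residuals. Otherwise $d+1$ of the tied pairs would form a forest. Given the covariates, the differences $Y_i-Y_j$ along that forest have a density on $\RR^{d+1}$, yet they would lie in a fixed subspace of dimension at most $d$.

The criterion is convex and piecewise linear. Its subgradients at $\theta$ are convex combinations of vectors $-\sum Z_i\int_{J_i}\ell$, where the $J_i$ are consecutive intervals of lengths $w_i$, ordered consistently with the residuals. For an untied observation, $J_i$ has midpoint $H_\theta(X_i,q)$, and the midpoint rule errs by $O(w_i^3)$. For each tied observation, using the point $H_\theta(X_i,q)$ errs by $O(\max w_j^2)$. So every subgradient equals $\Lambda(q,\theta)+O(\max w_j^2)$.

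Since $A$ is positive definite, (\ref{crude}) and (\ref{taylor}) show that with overwhelming probability all subgradients on the boundary of $\Theta$ point outward. All minimizers then lie in $\Theta$. At a minimizer, $0$ is a subgradient, so (\ref{taylor}) gives the bound in (D). The same argument applies to $\e_n$.

For the Gehan estimator no Taylor expansion is needed, as $\Lambda$ is already of the form $\Psi$ with $m=2$. Its kernel has increments
\[
 (h_{\theta+u}-h_\theta)(x,x')=-\tfrac12(z-z')(\Delta+\Delta')(H_{\theta+u}-H_\theta)(x,x').
\]
Integrating over $Y'$ gives (A)--(C) as above. In (\ref{Arank}) and (\ref{Grank}), the factor $\ell'(P_0(X))^jf(Y|Z')$ is replaced by $\sum_b(\Delta+b)^jf_b(Y|Z')$ for $j=1,2$. So again $M\ne0$. A subgradient of the convex criterion differs from $\Lambda$ only through the boundedly many tied pairs, and (D) follows as before. \hfill$\square$

\medskip
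For Jaeckel's estimator, the hypothesis of Proposition~\ref{rank} holds in the linear model with errors independent of $Z$ whenever $\Cov Z$ is nonsingular and $\ell\ne0$. In that case $A$ is a positive multiple of $\Cov Z$, and $\Sigma$ is a positive multiple of its inverse. Although our kernel for this estimator depends on $p$, it reproduces $\Lambda$ to third order at $p$, so Proposition~\ref{gradient} still identifies $\chi$ as the gradient of the true asymptotic covariance. Efficiency here refers to the nonparametric model, in which errors and covariates may be dependent.

\section{References}

\begin{list}{}{\leftmargin=2em \itemindent=-2em}

\item{} [Arc96] \quad M. A. Arcones. The Bahadur--Kiefer representation for U-quantiles. {\it The Annals of Statistics} 24: 1400--1422, 1996.

\item{} [Ber84] \quad R. Beran. Jackknife approximations to bootstrap estimates. {\it The Annals of Statistics} 12: 101--118, 1984.

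\item{} [CB05] \quad S. Chatterjee and A. Bose. Generalized bootstrap for estimating equations. {\it The Annals of Statistics} 33: 414--436, 2005.

\item{} [CCJ14] \quad M. D. Cattaneo, R. K. Crump and M. Jansson. Small bandwidth asymptotics for density-weighted average derivatives. {\it Econometric Theory} 30: 176--200, 2014.

\item{} [Efr82] \quad B. Efron. {\it The Jackknife, the Bootstrap and Other Resampling Plans}. SIAM, Philadelphia, 1982.

\item{} [ES81] \quad B. Efron and C. Stein. The jackknife estimate of variance. {\it The Annals of Statistics} 9: 586--596, 1981.

\item{} [Ess68] \quad C.-G. Esseen. On the concentration function of a sum of independent random variables. {\it Z. Wahrscheinlichkeitstheorie verw. Gebiete} 9: 290--308, 1968.

\item{} [Got01] \quad A. D. Gottlieb. Asymptotic accuracy of the jackknife variance estimator for certain smooth statistics. arXiv:math/0109002, 2001.

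\item{} [Got03] \quad A. D. Gottlieb. Asymptotic equivalence of the jackknife and infinitesimal jackknife variance estimators for some smooth statistics. arXiv:math/0301363, 2003.

\item{} [Hal84] \quad P. Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. {\it Journal of Multivariate Analysis} 14: 1--16, 1984.

\item{} [HH94] \quad R. Helmers and M. Hu\v{s}kov\'a. Bootstrapping multivariate U-quantiles and related statistics. {\it Journal of Multivariate Analysis} 49: 97--109, 1994.

\item{} [HMN15] \quad H. Hong, A. Mahajan and D. Nekipelov. Extremum estimation and numerical derivatives. {\it Journal of Econometrics} 188: 250--263, 2015.

\item{} [Jae72] \quad L. A. Jaeckel. Estimating regression coefficients by minimizing the dispersion of the residuals. {\it The Annals of Mathematical Statistics} 43: 1449--1458, 1972.

\item{} [JJ86] \quad S. R. Jammalamadaka and S. Janson. Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances. {\it The Annals of Probability} 14: 1347--1358, 1986.

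\item{} [JLWY03] \quad Z. Jin, D. Y. Lin, L. J. Wei and Z. Ying. Rank-based inference for the accelerated failure time model. {\it Biometrika} 90: 341--353, 2003.

\item{} [Jur73] \quad J. Jure\v{c}kov\'a. Central limit theorem for Wilcoxon rank statistics process. {\it The Annals of Statistics} 1: 1046--1060, 1973.

\item{} [SS89] \quad W. R. Schucany and S. J. Sheather. Jackknifing R-estimators. {\it Biometrika} 76: 393--398, 1989.

\item{} [ST95] \quad J. Shao and D. Tu. {\it The Jackknife and Bootstrap}. Springer-Verlag, New York, 1995.

\item{} [SW89] \quad J. Shao and C. F. J. Wu. A general theory for jackknife variance estimation. {\it The Annals of Statistics} 17: 1176--1197, 1989.

\item{} [vdV98] \quad A. W. van der Vaart. {\it Asymptotic Statistics}. Cambridge University Press, 1998.

\end{list}

\end{document}
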